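# Scheduling Subset Tests Greedily: A Short Proof of the Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In test scheduling we have $n$ elements with positive priorities and a list of tests, each covering a subset of the elements. One test is invoked per step. Cohen, Kaplan, and Mansour gave an $O(\log^2 n)$ approximation for minimizing the worst weighted cover time of a deterministic continuous schedule. Later work reached $O(\log n)$ by solving a linear program and scheduling high and low priority elements separately.

We show that one greedy rule attains $O(\log n)$: weight each element by a fixed power of its priority times its waiting time, and invoke the heaviest test. The analysis is a short calculation about a single step. We also give short proofs of the other main results of Cohen, Kaplan, and Mansour: logarithmic approximations for one-time MAX$_e$ and deterministic continuous SUM$_e$ scheduling, and tight logarithmic bounds on the ratio of continuous to one-time optima. All proofs are self-contained.

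## 1 Introduction

Let $E$ be a set of $n$ elements with priorities $p_e>0$, and let $\mathcal S$ be a list of subsets of $E$, called *tests*, whose union is $E$. A schedule invokes one test per step, and a fault in an element is found by the next test that contains it. In *one-time* testing the fault is present from the start. In *continuous* testing it may appear at any time. The MAX$_e$ objective is the largest priority-weighted delay, and the SUM$_e$ objective is the sum of the weighted delays.

Cohen, Kaplan, and Mansour [7] obtained approximation ratios for these problems that depend only on $n$. We take as their main theorem the $O(\log^2 n)$ approximation for deterministic continuous MAX$_e$ scheduling [7, Theorem 3]. Their algorithm groups elements by priority, computes a set cover for each group, assigns frequencies to the chosen tests, and rounds the frequencies to a periodic schedule.

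The ratio has since been improved. Cicerone et al. [5] studied an equivalent problem and obtained a randomized $O(\log n)$ approximation by rounding a linear program. The work closest to ours is the deterministic $O(\log n)$ approximation of Mendoza-Cadena, Merino, Nielsen, and Schewior [11, Theorem 5.4 and Section 2.1]. It scales the priorities by the value of a linear program and splits the elements into fast and slow ones. It then serves the fast elements by greedily minimizing a potential, and combines the two kinds in a cycle of length $2n$.

**Contributions:** We give a simpler proof of the main theorem, in its stronger $O(\log n)$ form (Theorem 2 in Section 3). The ratio is already known; the contribution is the scheduler and its analysis.

The scheduler needs none of the priority groups, set covers, or frequency rounding of [7]. Like that of [11], it greedily minimizes a potential, but two properties of our potential remove the other stages of that construction. First, it is homogeneous in the priorities, so there is no linear program to solve and no optimum to guess. Second, it stays bounded forever, however small some priorities are, so there is no fast/slow split and no finite schedule to close into a cycle.

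We also reprove the $O(\log n)$ approximation for one-time MAX$_e$ (Section 3), the relations between one-time and continuous optima (Section 4), and the $O(\log n)$ approximation for deterministic continuous SUM$_e$ (Section 5). Since [7] states its MAX$_e$ theorems for two particular algorithms, Section 5 includes a short analysis of those algorithms as well.

Several ideas come from earlier work. Choosing a test by a sum of age-dependent weights appears in the Kuhn–Tucker scheduler of [6]. Bounding the one-step change of a potential by comparison with a random choice is the usual analysis of Max-Weight policies, applied to ages in [10]. Controlling a maximum by greedily minimizing a sum of high powers is familiar from load balancing [2].

## 2 Preliminaries

We use the notation of [6, 7]. For a sequence of tests $\boldsymbol\sigma=\sigma_1,\sigma_2,\ldots$ and a time $t\ge0$, the *cover time* of $e$ is

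$$T(e,t|\boldsymbol\sigma)=\min\{\Delta\ge1\mid e\in\sigma_{t+\Delta}\}.$$

Thus the detecting test is counted, as in the one-time and memoryless formulas of [7]. The prefix opt denotes the optimum of an objective. Priorities are rational, and their scale does not affect any ratio. Throughout,

$$k=\lceil\log_2(2n^2)\rceil\qquad\text{and}\qquad H_m=\sum_{i=1}^m 1/i .$$

We use the elementary inequality

$$x^r-(x-1)^r\le r\,x^{r-1}\qquad(x\ge1,\ r\ge1).\tag{1}$$

### 2.1 One-time testing

A one-time schedule is a finite sequence of tests that covers $E$. Its SUM$_e$ and MAX$_e$ objectives are

$$\mathsf E_e[0|\boldsymbol\sigma]=\sum_e p_eT(e,0|\boldsymbol\sigma),\qquad \mathsf M_e[0|\boldsymbol\sigma]=\max_e p_eT(e,0|\boldsymbol\sigma).$$

Tests that cover nothing new can be deleted, so each objective has an optimal schedule of length at most $n$.

### 2.2 Continuous testing

A *deterministic* continuous schedule is an infinite sequence of tests. With $\mathsf M_t[e|\boldsymbol\sigma]=\sup_tT(e,t|\boldsymbol\sigma)$, its objectives are

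$$\mathsf E_e\mathsf M_t[\boldsymbol\sigma]=\sum_ep_e\mathsf M_t[e|\boldsymbol\sigma],\qquad \mathsf M_e\mathsf M_t[\boldsymbol\sigma]=\max_ep_e\mathsf M_t[e|\boldsymbol\sigma].$$

A *memoryless* schedule draws tests independently from a distribution $\boldsymbol q$. If $Q_e$ is the probability that a draw contains $e$, then the expected cover time of $e$ is $1/Q_e$, and the objectives are

$$\mathrm{SUM}_e[\boldsymbol q]=\sum_ep_e/Q_e,\qquad \mathrm{MAX}_e[\boldsymbol q]=\max_ep_e/Q_e .$$

We write $\mathrm{opt}_D$ and $\mathrm{opt}_M$ for deterministic and memoryless optima. The following observation is from [6, 7].

**Lemma 1.** *For both SUM$_e$ and MAX$_e$, the deterministic continuous optimum is at least the one-time optimum and at least the memoryless optimum.*

*Proof.* Take a deterministic schedule in which every $\tau_e=\mathsf M_t[e|\boldsymbol\sigma]$ is finite, and consider its first $N=\prod_e\tau_e$ tests. As a one-time schedule they cover $e$ by step $\tau_e$. At least $N/\tau_e$ of them contain $e$, so drawing one uniformly gives $1/Q_e\le\tau_e$. □

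## 3 MAX$_e$ schedulers

Both of our schedulers repeatedly invoke a heaviest test, with ties broken in a fixed order. In the continuous scheduler, $a_e$ is the *age* of $e$: the number of consecutive most recent tests that missed it.

**Algorithm 1** Greedy one-time and continuous schedulers

```
function OneTimeGreedy(w)
    while some element is uncovered do
        invoke a test whose uncovered elements have maximum total weight w

function ContGreedy(p)
    a_e ← 0 for all e
    loop
        w_e ← (p_e (a_e + 1))^k for all e
        invoke a test s that maximizes Σ_{e ∈ s} w_e
        a_e ← 0 for e ∈ s, and a_e ← a_e + 1 for e ∉ s
```

**Theorem 1.** *With weights $w_e=p_e^k$,* OneTimeGreedy *produces a schedule $\boldsymbol\sigma$ with*

$$\mathsf M_e[0|\boldsymbol\sigma]\le4(k+1)\,\text{opt-}\mathsf M_e[0].$$

We derive this from a known property of the greedy order. It is due to Feige, Lovász, and Tetali [8] for $r=1$. Golovin et al. [9] treated general $r$, and the constant below is that of Bansal et al. [3]. We give a direct proof.

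**Lemma 2.** *Let $T_e$ be the cover times of* OneTimeGreedy *with positive weights $w_e$, and let $\tau_e$ be those of any one-time schedule. For every integer $r\ge1$,*

$$\sum_ew_eT_e^r\le(r+1)^{r+1}\sum_ew_e\tau_e^r .$$

*Proof.* Let $c=r+1$. The elements with $c\tau_e<t\le T_e$ are uncovered before greedy step $t$, and they lie in the first $\lfloor t/c\rfloor$ tests of the other schedule. None of those tests has more uncovered weight than the greedy choice, so

$$c\sum_{e:\ c\tau_e<t\le T_e}w_e\ \le\ t\sum_{e:\ T_e=t}w_e .$$

Multiply the left side by $t^r-(t-1)^r$ and the right side by $rt^{r-1}$, as (1) permits, and sum over $t$. The left side telescopes for each $e$, giving

$$c\sum_ew_e\bigl(T_e^r-(c\tau_e)^r\bigr)\le r\sum_ew_eT_e^r .$$

Since $c-r=1$, this is the claim. □

*Proof of Theorem 1.* Let $\mu=\text{opt-}\mathsf M_e[0]$. Lemma 2 with $r=k$ gives $(p_eT_e)^k\le(k+1)^{k+1}n\mu^k$ for every $e$. Take $k$th roots, using $k+1\le2^k$ and $n\le2^k$. □

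We now prove the main theorem. The proof does not use Theorem 1 or Lemma 2.

**Theorem 2.** *The deterministic schedule $\boldsymbol\sigma$ generated by* ContGreedy *satisfies*

$$\mathsf M_e\mathsf M_t[\boldsymbol\sigma]\ \le\ (4k+1)\,\mathrm{opt}_M\text{-MAX}_e\ \le\ (8\log_2n+9)\,\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t .$$

*Proof.* Fix a distribution $\boldsymbol q$ with $\lambda=\mathrm{MAX}_e[\boldsymbol q]$ finite, so that $p_e\le\lambda Q_e$ for all $e$. Let $B=2k\lambda$. We claim that the potential

$$\Phi=\sum_e(p_ea_e)^k,$$

which starts at $0$, never exceeds $2n^2B^k$.

Consider one step. Let $a_e$ be the ages at its start, and let $g$ be the weight of the invoked test. No test is heavier, so $g$ bounds both the weight of each element and the expected weight of a test drawn from $\boldsymbol q$:

$$w_e\le g\qquad\text{and}\qquad\sum_eQ_ew_e\le g.\tag{2}$$

The step raises each term of $\Phi$ from $(p_ea_e)^k$ to $w_e$, and then erases terms of total weight $g$. Each rise satisfies

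$$w_e-(p_ea_e)^k\ \le\ B^k+\tfrac12Q_ew_e.\tag{3}$$

Indeed, if $p_e(a_e+1)\le B$, then $w_e\le B^k$. Otherwise, by (1), the rise is at most

$$\frac{k\,w_e}{a_e+1}\le\frac{k\,p_ew_e}{B}\le\tfrac12Q_ew_e .$$

By (2) and (3), the step adds at most $nB^k+g/2-g$ to $\Phi$. So $\Phi$ can increase only when $g<2nB^k$, and after such a step $\Phi\le\sum_ew_e\le ng<2n^2B^k$. This proves the claim.

Since $2n^2\le2^k$, we have $p_ea_e\le2B=4k\lambda$ at all times. A cover time of $e$ exceeds its largest age by at most one, and $p_e\le\lambda$. Hence $p_e\mathsf M_t[e|\boldsymbol\sigma]\le(4k+1)\lambda$, which is the first inequality. The second follows from Lemma 1 and $k\le2\log_2n+2$. □

Each step takes one pass over the tests, using numbers of polynomial length. To see the latter, draw an element uniformly and take a test containing it. This distribution has $\lambda\le n\max_fp_f$, so $a_e\le4kn\max_fp_f/p_e$ at all times. Bounded ages also imply that the schedule is eventually periodic.

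## 4 Relating One-time and Continuous Testing

The ratio of continuous to one-time optima is bounded in [7, Theorems 4 and 5] by separate arguments for SUM$_e$ and MAX$_e$. A conversion that bounds the cover time of every element handles both at once. The harmonic frequencies and the two examples below are from [7]. In place of frequency rounding we use a two-level round robin, a standard device in broadcast scheduling [1, 4].

**Lemma 3.** *Let $s_1,\ldots,s_m$ be a one-time schedule with cover times $T_e$, and let $L_m=\lfloor\log_2m\rfloor+1$. One can efficiently construct a memoryless schedule $\boldsymbol q$ and a deterministic continuous schedule $\boldsymbol\sigma$ such that, for every $e$,*

$$1/Q_e\le H_mT_e\qquad\text{and}\qquad\mathsf M_t[e|\boldsymbol\sigma]\le L_mT_e .$$

*Proof.* For $\boldsymbol q$, draw $s_i$ with probability $1/(iH_m)$. For $\boldsymbol\sigma$, cut the sequence into the $L_m$ blocks $(s_1),(s_2,s_3),(s_4,\ldots,s_7),\ldots$, where the last may be incomplete. Visit the blocks cyclically, and on each visit invoke that block's next test in cyclic order. The block of $s_i$ has at most $i$ tests, so $s_i$ occurs in every $iL_m$ consecutive steps. □

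**Theorem 3.** *Fix either SUM$_e$ or MAX$_e$, and let $m$ be the length of an optimal one-time schedule. The memoryless optimum is at most $H_m$ times the one-time optimum, and the deterministic continuous optimum is at most $L_m$ times the one-time optimum. For every $m$ there is an instance with $m$ tests on which the first ratio equals $H_m$ and the second is at least $H_m$.*

*Proof.* The upper bounds follow from Lemma 3. For the lower bounds, take $m$ elements with singleton tests.

For MAX$_e$, let $p_i=1/i$. Testing in order costs $1$, while every distribution has $\max_ip_i/q_i\ge\sum_ip_i=H_m$.

For SUM$_e$, let $p_i=1/i^2$. Testing in order costs $H_m$, while $\sum_ip_i/q_i\ge(\sum_i\sqrt{p_i})^2=H_m^2$ by Cauchy–Schwarz.

Lemma 1 carries both lower bounds over to deterministic schedules. □

The factors in [7, Theorem 4] are printed as $\ln m$ and $2\ln m$. The argument there gives $H_m$ and $2H_m$, and the example shows that $H_m$ cannot be lowered. Our deterministic factor satisfies $L_m\le2H_m$ for all $m$, and $L_m\le2\ln m$ for $m\ge5$.

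## 5 More on continuous scheduling

### 5.1 SUM$_e$ and combined objectives

**Corollary 1.** *Deterministic $\mathsf E_e\mathsf M_t$ scheduling has a $4L_n$-approximation algorithm.*

*Proof.* Run OneTimeGreedy with $w_e=p_e$. It uses at most $n$ tests, and by Lemma 2 with $r=1$ its cost is at most $4\,\text{opt-}\mathsf E_e[0]$. Now apply Lemmas 3 and 1. □

Alternating between two schedules at most doubles the cover time bounds of each. One schedule can therefore be an $O(\log n)$ approximation for SUM$_e$ and MAX$_e$ together, in either the one-time or the deterministic continuous setting.

### 5.2 Short cycles

ContGreedy produces its schedule one test at a time. If a stored cycle of length $2n$ is preferred, as in [11], it costs at most another factor of $4$. Let $c_i$ be a test containing the $i$th element, and repeat

$$\sigma_1,c_1,\sigma_2,c_2,\ldots,\sigma_n,c_n .$$

Consider an element $e$ with $\tau=\mathsf M_t[e|\boldsymbol\sigma]$. If $\tau>n$, the tests $c_i$ cover it every $2n<2\tau$ steps. If $\tau\le n$, then any $2\tau$ consecutive tests in the repetition of $\sigma_1,\ldots,\sigma_n$ include $\tau$ consecutive tests of a single copy, and these cover $e$. In both cases the cycle covers $e$ within every $4\tau$ steps.

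### 5.3 The partition-based schedulers

Finally, we prove Theorems 2 and 3 of [7] for the algorithms to which they refer. Scale the priorities so that the largest is $1$, and say that $e$ has *class* $i$ if $2^{-i-1}<p_e\le2^{-i}$. For $i=0,1,\ldots$, let $C_i$ be a greedy set cover of the class $i$ elements not covered by $C_0,\ldots,C_{i-1}$. Let $Z=\sum_i2^{-i}|C_i|$.

The one-time scheduler of [7] concatenates the covers. The continuous scheduler invokes each test of $C_i$ periodically, with period the least power of two that is at least $2^iZ$. To realize these periods, assign residue classes of time steps to the tests in order of increasing period. A free residue class always remains, because earlier periods divide the current one and the reciprocals of all the periods sum to at most $1$.

**Theorem 4** ([7]). *These schedulers have approximation ratios $O(\log n)$ for $\mathsf M_e[0]$ and $O(\log^2n)$ for deterministic $\mathsf M_e\mathsf M_t$, respectively.*

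*Proof.* Let $\mu=\text{opt-}\mathsf M_e[0]\ge1$ and $\alpha=4(k+1)$. By Theorem 1 with equal priorities, greedy set cover on at most $n$ elements is an $\alpha$-approximation. An optimal one-time schedule covers class $i$ within $2^{i+1}\mu$ steps, so

$$|C_i|\le2^{i+1}\alpha\mu.\tag{4}$$

The concatenation therefore covers class $i$ within $2^{i+2}\alpha\mu$ steps, and its cost is at most $4\alpha\mu$.

The continuous schedule covers an element of class $i$ within every $2^{i+1}Z$ steps, so its cost is at most $2Z$. By (4), each term of $Z$ is at most $2\alpha\mu$. The terms with $i\ge k$ total at most $1$, since $\sum_i|C_i|\le n\le2^k$. Thus $Z\le(2\alpha k+1)\mu$, and $\mu\le\mathrm{opt}_D\text{-}\mathsf M_e\mathsf M_t$ by Lemma 1. □
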